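# Subset-based Kernel Principal Components with Unknown Subsets: Dimension-free Rates in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subset-based kernel principal component analysis (KPCA) estimates a regression function at a nearly parametric rate on a given subset where the function lies in a finite-dimensional feature space. We determine what it costs to find such subsets quickly. The covariate has a bounded density on a cube of fixed dimension $p$, and the regression function is bounded and approximately piecewise polynomial on an unknown algebraic partition. This covers piecewise analytic functions and all bounded functions definable in an o-minimal structure. An iterated subset-based KPCA then uses $n^{1+\eta}$ arithmetic operations and has mean squared error $O(n^{-\gamma+\eta})$, for any $\eta>0$. The exponent $\gamma$ does not depend on $p$. It is $1/2$ for sub-Gaussian noise of constant variance, and $\min(1,2/\nu)$ for noise with fixed endpoints and mass of order at least $t^\nu$ within distance $t$ of each. For Gaussian and symmetric beta noise we prove matching worst-case lower bounds for statistical query algorithms: improving the best of these exponents by a fixed amount needs $n^{\Omega(p)}$ queries. For binary responses, such algorithms have no positive dimension-free exponent unless the degree of their polynomial cost grows with $p$.

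**Keywords:** Curse of dimensionality, KPCA, mean regression function, o-minimal structure, segmented regression, statistical queries.

## 1 Introduction

Consider a scalar response $Y$, a covariate $\mathbf X\in\mathcal C=[-1,1]^p$, and the model
$$Y=h(\mathbf X)+\varepsilon,\qquad \mathsf E(\varepsilon\mid\mathbf X)=0. \tag{1.1}$$
Ke, Li and Yao (2015) proposed to estimate $h$ by running KPCA separately on subsets of the sample space. If $h$ lies in a finite-dimensional kernel feature space on a given subset, their estimator converges there at the root-$n$ rate, up to a logarithm, whatever the value of $p$. They note that the subsets need not be connected and could be found from the relationship between $Y$ and $\mathbf X$. Their theory takes the subset as given, and their implementation uses nearest neighbours. The method therefore escapes the curse of dimensionality only if the subsets can be found, and a direct search over them takes time $n^{C}$ with $C$ growing with the dimension.

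Fast procedures are known for special shapes. Acharya *et al.* (2016) treat intervals, and Diakonikolas, Li and Voloshinov (2020) treat axis-parallel rectangles. Both merge pieces according to their residual sums of squares, and both obtain a squared error with a term of order $n^{-1/2}$. For more general shapes, Bshouty *et al.* (1998) learn geometric concepts in a time whose exponent grows with $p$. Imaizumi and Fukumizu (2019) analyse the global least squares fit of a deep network to a piecewise smooth function. Bareilles *et al.* (2023) fit piecewise polynomials to o-minimal functions by integer programming. To our knowledge, no procedure has been shown to handle unknown curved subsets with both a rate exponent and a time exponent free of $p$.

This paper gives such a procedure. It cuts the current subset along its own kernel principal components, fits each cell, removes the large cell that fits best, and starts again on what remains. Suppose that $\mathbf X$ has a bounded density, and that $h$ is bounded and close to a polynomial of degree $B$ on each region cut out by an unknown polynomial of degree $B$. The squared error is then $n^{-\gamma}$ and the running time is $n$, both up to a power of $B\log n$ (Theorem 1). The regions may be thin, singular or tangent, and $h$ need not jump between them. The exponent is set by the noise:

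| Noise | $\gamma$ |
|---|---|
| none, or density $\propto(1-t^2)_+^{\nu-1}$ with $\nu\le2$ (e.g. uniform) | $1$ |
| the same density with $2<\nu<4$ | $2/\nu$ |
| the same density with $\nu\ge4$, or Gaussian | $1/2$ |
| binary response | $0$ |

The first row is the parametric exponent. Theorem 2 shows that, in the other rows, statistical query algorithms need $n^{\Omega(p)}$ queries to improve $\gamma$ by a fixed amount in the worst case. On the same examples exhaustive search has error $O(n^{-1}\log n)$. The obstruction is thus computational, and it depends on the tails of the noise. This lower bound holds in the statistical query model only; it is not an unconditional bound on running time.

Several ingredients are borrowed. Trimming high-leverage points and then peeling off an easy region is due to Blum *et al.* (1998) and Dunagan and Vempala (2004); see also Diakonikolas, Gouleakis and Tzamos (2019). Partitions that an unknown hypersurface crosses rarely are a standard tool of range searching (Agarwal *et al.* 2013). Judging a piece by its residual variance follows Acharya *et al.* (2016). Our lower bound hides a direction by matching moments, as in Diakonikolas, Kane and Stewart (2017).

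Section 2 describes the estimator, and Section 3 gives the upper and lower bounds. Section 4 treats analytic and o-minimal functions and dependent data. Section 5 concludes. The proofs are in the appendix.

## 2 Methodology

We observe $(\mathbf X_i,Y_i)$, $1\le i\le n$. Write $\mathsf P$ for the law of $\mathbf X$, $\|\cdot\|$ for the norm of $L_2(\mathsf P)$, and $\mathsf P_{\mathcal U}$, $\mathsf E_{\mathcal U}$ for probability and expectation given $\mathbf X\in\mathcal U$. Let $[y]_M=\max\{-M,\min(y,M)\}$.

### 2.1 Kernel principal components on a subset

Fix an integer $B\ge1$ and take $K(\mathbf u,\mathbf v)=(1+\mathbf u^{\rm T}\mathbf v)^B$. Its feature space $\mathcal M(K)$ consists of the polynomials of degree at most $B$ and has dimension $d=\binom{B+p}{p}$. Put
$$s=\lceil d\log n\rceil,\qquad w=s^{5p+3},\qquad T=2ws. \tag{2.1}$$

Given $m\ge d$ points $\mathbf z_1,\dots,\mathbf z_m$ drawn from a density, their Gram matrix almost surely has $d$ positive eigenvalues $\widehat\lambda_k$, with unit eigenvectors $\widehat{\boldsymbol\varphi}_k$. The estimated eigenfunctions are
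$$\widetilde\varphi_k(\mathbf x)=\frac{\sqrt m}{\widehat\lambda_k}\sum_{i=1}^mK(\mathbf x,\mathbf z_i)\,\widehat\varphi_{ki},\qquad k=1,\dots,d. \tag{2.2}$$
They form a basis of $\mathcal M(K)$ that is orthonormal for the empirical measure of the points. Only this property is used, so the Gram–Schmidt process may replace the eigenanalysis.

### 2.2 Splitting a subset

Let $\mathcal U\subset\mathcal C$, and take $2s^6$ covariate values from $\mathcal U$.

*Trimming.* Compute (2.2). If some point has $\sum_k\widetilde\varphi_k^2(\mathbf z_i)>s^2$, delete one such point and recompute (2.2) from the others. Repeat until there is no such point. The step fails if $s^6$ points are deleted.

*Cutting.* With the final eigenfunctions, form the sets
$$\{\mathbf x\in\mathcal C:\ j_k\le 4d\,\widetilde\varphi_k(\mathbf x)<j_k+1,\ k=1,\dots,d\},\qquad j_k\in\mathbb Z,\ |j_k|\le4ds. \tag{2.3}$$
Their connected components are the *cells*.

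The responses play no role here. Even so, the cells respect every algebraic boundary on a sizeable part of $\mathcal U$.

**PROPOSITION 1.** *Let $\mathbf X$ have a density bounded by $A$, let $\mathsf P(\mathcal U)\ge1/n$, and let the points be independent draws from $\mathsf P_{\mathcal U}$. For $n\ge n_0(p,A)$, the following holds with probability at least $1-2n^{-4}$. Trimming does not fail, and there are at most $s^{5p}$ cells. For every nonzero $Q\in\mathcal M(K)$, the cells on which $Q$ has no zero have total $\mathsf P_{\mathcal U}$-probability at least $1/(4s^2)$.*

### 2.3 Estimation of the mean regression function

On a set holding $m$ observations we use one of two fits $g\in\mathcal M(K)$, each with a score $S$.

* **Version V.** Take the subset-based KPCA estimator $g=\sum_k\widetilde\beta_k\widetilde\varphi_k$, where $\widetilde\beta_k=m^{-1}\sum_iY_i\widetilde\varphi_k(\mathbf X_i)$. This is the least squares fit. Its score is $S=m^{-1}\sum_i\{Y_i-g(\mathbf X_i)\}^2$.
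* **Version E.** Choose the coefficients of the $\widetilde\varphi_k$ to minimize $S=\max_i|Y_i-g(\mathbf X_i)|$, to within $1/n$.

Divide the sample into $T$ blocks of size $n_1=\lfloor n/T\rfloor$ and set $\mathcal U_1=\mathcal C$. For $t=1,\dots,T$:

1. Let $N_t$ be the number of observations of block $t$ in $\mathcal U_t$. Stop if $N_t<w^2$.
2. Split $\mathcal U_t$ using the first $2s^6$ of them. Call a cell *eligible* if it holds at least $m_t/w$ of the other $m_t=N_t-2s^6$. Stop if trimming fails or no cell is eligible.
3. Fit each eligible cell on those other observations that it holds. Let $\mathcal A_t$ be a cell with the smallest score, and $g_t$ its fit.
4. Put $\mathcal G_t=\mathcal A_t\cap\mathcal U_t$ and $\mathcal U_{t+1}=\mathcal U_t\setminus\mathcal G_t$.

The estimator is
$$\widetilde h(\mathbf x)=\sum_t[g_t(\mathbf x)]_1\,I(\mathbf x\in\mathcal G_t). \tag{2.4}$$
Its only inputs are $B$ and the choice of version. The subsets $\mathcal G_t$ depend on the responses and need not be connected.

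## 3 Large sample theory

### 3.1 Rates of convergence and running time

Let $A\ge1$ be a constant.

**ASSUMPTION 1.** The observations are independent copies of $(\mathbf X,Y)$ in (1.1), $|h|\le1$, and $\mathbf X$ has a density on $\mathcal C$ bounded by $A$.

**ASSUMPTION 2.** There are a nonzero $Q\in\mathcal M(K)$ and a set $\mathcal E$ with $\mathsf P(\mathcal E)\le n^{-2}$ such that the following holds. For each connected component $\Omega$ of $\{\mathbf x\in\mathcal C:Q(\mathbf x)\ne0\}$, some $g_\Omega\in\mathcal M(K)$ satisfies $|h-g_\Omega|\le1/n$ on $\Omega\setminus\mathcal E$.

**ASSUMPTION 3V.** For some constant $\sigma$, almost surely $\mathsf E(\varepsilon^2\mid\mathbf X)=\sigma^2$ and $\mathsf E\{\exp(\varepsilon^2/A^2)\mid\mathbf X\}\le2$.

**ASSUMPTION 3E.** For some constants $\sigma\le A$ and $\nu>0$, almost surely $|\varepsilon|\le\sigma$ and
$$\min\{\mathsf P(\varepsilon>\sigma-t\mid\mathbf X),\ \mathsf P(\varepsilon<-\sigma+t\mid\mathbf X)\}\ge t^\nu/A,\qquad0<t\le1.$$

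The density need not be smooth or bounded below. Assumption 2 says that suitable subsets exist. It holds, for example, if $h$ is linear on each cell of an arrangement of $B$ hyperplanes, and Section 4.1 gives much wider classes. Assumption 3E includes uniform noise and the case $\varepsilon=0$. None of $Q$, $\sigma$, $\nu$ and $A$ is known to the procedure.

Running time counts arithmetic operations, square roots and comparisons of real numbers.

**THEOREM 1.** *Let Assumptions 1 and 2 hold. Under Assumption 3V use version V and put $\gamma=1/2$. Under Assumption 3E use version E and put $\gamma=\min(1,2/\nu)$. Then, for $n\ge3$,*
$$\mathsf E\|\widetilde h-h\|^2\le C(B\log n)^{c}\,n^{-\gamma}, \tag{3.1}$$
*and $\widetilde h$ is computed in at most $Cn(B\log n)^c$ operations. Here $c$ depends only on $p$, and $C$ only on $p$ and $A$.*

The procedure never locates a boundary. By Proposition 1, some eligible cell lies inside a single region, so its score is close to the noise level. The chosen cell scores no worse, and a low score certifies a good fit whether or not that cell is crossed by a boundary. The exponent $\gamma$ measures the strength of this certificate.

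### 3.2 Lower bounds

In this subsection $p\ge2$, and $\mathbf X$ has a fixed, known, infinitely differentiable and rotation-invariant density. It is supported in the unit ball and positive at the origin. Call $h$ a *$J$-slab function* if $|h|\le1$ and $h$ is constant on each region cut out by $J+2$ parallel hyperplanes. Such a function satisfies Assumption 2 with $B=J+2$.

The responses must be used in choosing the subsets. The next statement covers global KPCA with any fixed kernel, and subset-based KPCA with subsets determined by the covariates, nearest neighbours included. It rests on the dimension argument of Barron (1993).

**PROPOSITION 2.** *Let $0<\eta<1$, $J=\lceil6/\eta\rceil$ and $p>1+2/\eta$. There is $c_0>0$ such that, for all large $n$, every estimator of the form $\sum_iW_i(\mathbf x;\mathbf X_1,\dots,\mathbf X_n)Y_i$ has risk at least $c_0n^{-\eta}$ at some $J$-slab function, even when $\varepsilon=0$.*

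For nonlinear procedures we use the statistical query model (Kearns 1998; Feldman *et al.* 2017). An algorithm, possibly randomized, adaptively submits measurable functions $\phi(\mathbf x,y)\in[0,1]$. With $\mu=\mathsf E\phi(\mathbf X,Y)$, the oracle ${\rm VSTAT}(n)$ may return any number within
$$\max\big\{1/n,\ \sqrt{\mu(1-\mu)/n}\big\} \tag{3.2}$$
of $\mu$. This is the accuracy of an average of $n$ observations. Computation between queries is free.

**THEOREM 2.** *Consider one of the following known models.*

(i) *$\varepsilon\sim\mathsf N(0,1)$ is independent of $\mathbf X$, and $\gamma=1/2$.*

(ii) *$\varepsilon$ is independent of $\mathbf X$ with density proportional to $(1-t^2)_+^{\nu-1}$, $\nu\ge2$, and $\gamma=\max(1/2,2/\nu)$.*

(iii) *$Y\in\{-1,1\}$, and $\gamma=0$.*

*Let $0<\eta<1$ and $J=\lceil6/\eta\rceil$. There is $c_0>0$ such that the following holds for all large $n$. For every algorithm making at most $n^{\eta(p-1)/2-3}$ queries, there are a $J$-slab function $h$ and a ${\rm VSTAT}(n)$ oracle for which the output satisfies*
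$$\mathsf E\|\widehat h-h\|^2\ge c_0\,n^{-\gamma-\eta}.$$

Model (i) satisfies Assumption 3V, and model (ii) satisfies both 3V and 3E. Theorem 1 therefore attains these values of $\gamma$ in nearly linear time in every dimension. By Theorem 2, with $n^k$ queries the exponent is at most $\gamma+2(k+3)/(p-1)$ once $p>2k+7$. Model (iii) shows that Assumptions 3V and 3E cannot simply be dropped.

The functions used in the proof form a family of $O(n^{\eta(p-1)/2})$ members. Least squares over this family has risk $O(n^{-1}\log n)$ in all three models, by the usual bound for finite classes. The data thus contain the information that the algorithms of Theorem 2 miss.

## 4 Extensions of the estimation methodology

### 4.1 Piecewise analytic and tame regression functions

Call $h$ *piecewise analytic* if there are functions $q\not\equiv0$ and $h_1,\dots,h_N$, analytic on a connected neighbourhood of $\mathcal C$, such that $h$ equals some $h_j$ on each component of $\{\mathbf x\in\mathcal C:q(\mathbf x)\ne0\}$.

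Call $h$ *tame* if it is definable in some o-minimal expansion of the real field (van den Dries 1998). Tame functions include all those built in finitely many steps from arithmetic operations, roots, $\exp$, $\log$, analytic functions restricted to compact boxes, case distinctions, and suprema over auxiliary variables. They may have jumps, cusps and infinite derivatives.

**PROPOSITION 3.** *Let Assumption 1 hold. If $h$ is piecewise analytic, Assumption 2 holds with $B=O(\log n)$. If $h$ is tame, it holds with $B=O(n^\eta)$ for every $\eta>0$, uniformly over any definable family.*

Assumption 2 persists when $B$ is increased, so Theorem 1 gives the following result.

**THEOREM 3.** *Let Assumption 1 and one of Assumptions 3V and 3E hold, with the version and $\gamma$ as in Theorem 1.*

(i) *If $h$ is piecewise analytic and $B=\lceil\log^2n\rceil$, the risk is $O\{n^{-\gamma}(\log n)^{3c}\}$ and the running time is $O\{n(\log n)^{3c}\}$.*

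(ii) *If $h$ is tame, $\eta>0$ and $B=\lceil n^{\eta/(2c)}\rceil$, the risk is $O(n^{-\gamma+\eta})$ and the running time is $O(n^{1+\eta})$, uniformly over any definable family.*

With uniform noise, for instance, one procedure estimates every bounded tame function at a nearly parametric rate in nearly linear time. The $J$-slab functions form a definable family, so Theorem 2 applies to the uniform statement in (ii).

### 4.2 Dependent observations

Suppose that the observations are strictly stationary and $\beta$-mixing with exponentially decaying coefficients $\beta_k$, and that their marginal law satisfies the assumptions above. Keep every $k$-th observation, with $k=\lceil\log^2n\rceil$. The retained sample is within total variation distance $n\beta_k=O(1/n)$ of an independent one (Yu 1994), and the loss is at most 4. Theorems 1 and 3 therefore hold for the thinned sample, with $c$ increased by 2 and with $C$ also depending on the mixing rate.

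## 5 Conclusion

Under Assumptions 1 and 2 and either noise condition, the subsets needed by subset-based KPCA can be found by KPCA itself. This takes nearly linear time and gives a rate exponent free of the dimension. For the noise laws of Theorem 2, that exponent is the best that statistical query algorithms of fixed polynomial cost can keep as $p$ grows.

The results have limits. The dimension is fixed, and $c$ and $C$ grow quickly with it, so the guarantees are asymptotic. The estimator works on the raw sample, whereas the lower bound concerns statistical queries. The difficult functions in Theorem 2 also change with $n$. We do not know whether, under Gaussian noise, a nearly linear time procedure can have risk $n^{-1+o(1)}$ at each fixed tame function.

## Appendix: Proofs of the theoretical results

In the proofs of Proposition 1, Lemma 1 and Theorem 1, constants $C$ depend only on $p$ and $A$, and $n$ is large. Note that $B<d\le s$ and $\log n\le s$. We use three standard facts.

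**(F1)** Take $m$ independent observations and a class of sets of VC dimension $v\ge1$. With probability at least $1-n^{-4}$, all empirical frequencies are within $C\sqrt{(v+\log n)/m}$ of the probabilities. The same holds for the means of a VC-subgraph class bounded by 1, and of its Lipschitz transforms (van der Vaart and Wellner 1996). If $m\le n$, then with probability at least $1-n^{-4}$ every set in the class that contains no observation has probability at most $Cv\log n/m$ (Blumer *et al.* 1989).

**(F2)** For $Q\in\mathcal M(K)$ and $F\subset\mathcal C$ of Lebesgue measure $|F|>0$, we have $\sup_{\mathcal C}|Q|\le(4p\,2^p/|F|)^B\sup_F|Q|$ (Brudnyi and Ganzburg 1973).

**(F3)** The sign conditions of $N$ polynomials of degree at most $B$ have, in total, at most $C(NB)^p$ connected components in $\mathcal C$. Quantifier-free descriptions of the components of a set defined by these polynomials can be computed in $(2NB)^{c'}$ operations, where $c'$ depends only on $p$ (Basu *et al.* 2006, Chapters 7 and 16).

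**PROOF OF PROPOSITION 1.** Put $m=2s^6$. The sets defined by at most two polynomial inequalities of degree at most $2B$ have VC dimension at most $Cd$. By (F1), we may assume that their empirical frequencies are within $Cs^{-5/2}\le1/(8s^2)$ of their $\mathsf P_{\mathcal U}$-probabilities.

We first consider trimming. Let $\delta=n^{-2B}$, and take $Q\in\mathcal M(K)$ with $\sup_{\mathcal C}|Q|=1$. By (F2), the set $\{|Q|\le\delta\}$ has Lebesgue measure at most $Cn^{-2}$. Its $\mathsf P_{\mathcal U}$-probability is then at most $C/n\le1/8$, so it contains at most $m/4$ of the points. Hence every set $H$ of $m/2$ indices satisfies
$$\sum_{i\in H}Q^2(\mathbf z_i)\ge\frac{m\delta^2}4\ge\frac{\delta^2}4\sum_{i=1}^mQ^2(\mathbf z_i). \tag{A.1}$$
Fix a basis $\boldsymbol\psi$ of $\mathcal M(K)$, and let $D$ be the determinant of $\sum\boldsymbol\psi(\mathbf z_i)\boldsymbol\psi(\mathbf z_i)^{\rm T}$ over the retained points. By (A.1), after $m/2$ deletions $D$ is at least $(\delta^2/4)^d$ times its initial value.

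On the other hand, deleting $\mathbf z$ from $m'$ retained points multiplies $D$ by
$$1-\frac1{m'}\sum_k\widetilde\varphi_k^2(\mathbf z)\le e^{-s^2/m}.$$
So $m/2$ deletions would give $s^2/2\le d(4B\log n+\log4)$. This is false for large $n$, because $s^2\ge dB\log^2n$. Thus trimming does not fail.

The sets (2.3) are defined by at most $Cs^3$ polynomials of degree at most $B$. By (F3) there are at most $Cs^{4p}\le s^{5p}$ cells.

Now scale a nonzero $Q\in\mathcal M(K)$ so that $Q=\sum_kq_k\widetilde\varphi_k$ with $\sum_kq_k^2=1$. On the retained points, $Q^2$ has mean 1 and is at most $s^2$. At least a fraction $3/(4s^2)$ of them therefore lie in
$$F=\Big\{\mathbf x\in\mathcal C:\ Q^2(\mathbf x)>\tfrac14,\ \sum_k\widetilde\varphi_k^2(\mathbf x)\le s^2\Big\}.$$
More than half of the points are retained, so
$$\mathsf P_{\mathcal U}(F)\ge\frac3{8s^2}-\frac1{8s^2}=\frac1{4s^2}.$$
Every point of $F$ lies in a cell. On a cell each $\widetilde\varphi_k$ varies by at most $1/(4d)$, so $Q$ varies by at most $1/4$. Hence $Q$ has no zero on any cell that meets $F$. ■

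The next lemma shows that a low score certifies a good fit.

**LEMMA 1.** *Let $\mathsf P(\mathcal G)>0$. Let $g$ and $S$ be computed from $m$ independent observations drawn given $\mathbf X\in\mathcal G$, where $s\le m\le n$. The following holds with probability at least $1-Cn^{-4}$.*

(V) *Under Assumption 3V, for version V,*
$$\mathsf E_{\mathcal G}([g]_1-h)^2\le S-\sigma^2+\frac{Cs^2}{\sqrt m},\qquad\frac1m\sum_i\Big(|\varepsilon_i|+\frac1n\Big)^2\le\sigma^2+\frac{Cs^2}{\sqrt m}.$$

(E) *Under Assumption 3E, for version E, if $S\le\sigma+2/n$ then $\mathsf E_{\mathcal G}([g]_1-h)^2\le C(s/m)^{\min(1,2/\nu)}$.*

**PROOF.** (V) Put $M=1+A\sqrt{6\log n}$. Clipping is a contraction, so
$$m^{-1}\sum_i\{[Y_i]_M-[g(\mathbf X_i)]_M\}^2\le S.$$
By (F1), uniformly over $\mathcal M(K)$, the left side is within $CM^2\sqrt{(d+\log n)/m}\le Cs^2/\sqrt m$ of its expectation. The sub-Gaussian tail allows us to replace $[Y]_M$ by $Y$ in that expectation at a cost of $C/n$. Finally,
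$$\mathsf E_{\mathcal G}(Y-[g]_M)^2=\sigma^2+\mathsf E_{\mathcal G}([g]_M-h)^2\ge\sigma^2+\mathsf E_{\mathcal G}([g]_1-h)^2.$$
This proves the first inequality. The second follows from Bernstein's inequality for the sub-exponential variables $\varepsilon_i^2$, which have mean $\sigma^2$.

(E) The sets $\{(\mathbf x,y):|y-g(\mathbf x)|>\sigma+2/n\}$, $g\in\mathcal M(K)$, have VC dimension at most $Cd$. The set belonging to the fitted $g$ contains no observation, so by (F1) its probability is at most $Cs/m$. Put
$$Z=\min\{(|g-h|-2/n)_+,\,1\}.$$
By Assumption 3E, the conditional probability of that set given $\mathbf X$ is at least $Z^\nu/A$. Thus $\mathsf E_{\mathcal G}Z^\nu\le Cs/m$. It follows that $\mathsf E_{\mathcal G}Z^2\le C(s/m)^{\min(1,2/\nu)}$, by Jensen's inequality when $\nu>2$ and because $Z\le1$ otherwise. The claim follows from $|[g]_1-h|\le2Z+2/n$. ■

**PROOF OF THEOREM 1.** We show that the risk is at most $Cw^4n^{-\gamma}$. This gives (3.1), since $w^4\le C(B\log n)^{4p(5p+3)}$. The loss is at most 4, so we may assume $w^4\le n$. With probability at least $1-1/n$, no $\mathbf X_i$ lies in $\mathcal E$.

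Consider round $t$ and condition on the earlier blocks, which fixes $\mathcal U_t$. Each statement below fails with probability at most $Cwn^{-4}$.

*Size of the subset.* By Bernstein's inequality,
$$n_1\mathsf P(\mathcal U_t)\le2N_t+w^2,\qquad N_t\le2n_1\mathsf P(\mathcal U_t)+w^2/2.$$
If the procedure stops in step 1, then $\mathsf P(\mathcal U_t)\le3w^2/n_1$. Otherwise $m_t\ge N_t/2\ge w^2/2$, and
$$1/n\le\mathsf P(\mathcal U_t)\le6m_t/n_1. \tag{A.2}$$

*Progress.* Given $N_t$, the observations in $\mathcal U_t$ are independent draws from the conditional law. Apply Proposition 1 to the polynomial $Q$ of Assumption 2. Some cell $\mathcal A^*$ contains no zero of $Q$ and has
$$\mathsf P_{\mathcal U_t}(\mathcal A^*)\ge\frac1{4s^{5p+2}}\ge\frac2w.$$
Since $m_t/w\ge w/2$, Chernoff's inequality and a union bound over the cells give two facts: $\mathcal A^*$ is eligible, and every eligible cell has $\mathsf P_{\mathcal U_t}$-probability at least $1/(2w)$. So the procedure does not stop in step 2, and
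$$\mathsf P(\mathcal U_{t+1})\le\{1-1/(2w)\}\,\mathsf P(\mathcal U_t). \tag{A.3}$$

*Accuracy.* Condition also on the cells and on which observations fall in each. Apply Lemma 1 to $\mathcal A\cap\mathcal U_t$ for each of the at most $w$ eligible cells $\mathcal A$.

The cell $\mathcal A^*$ is connected, so it lies in one component $\Omega$. Its observations therefore satisfy $|Y_i-g_\Omega(\mathbf X_i)|\le|\varepsilon_i|+1/n$. Its score is consequently at most $\sigma^2+Cs^2\sqrt{w/m_t}$ in version V, and at most $\sigma+2/n$ in version E. The score of $\mathcal A_t$ is no larger. In both versions Lemma 1 yields
$$\mathsf E_{\mathcal G_t}([g_t]_1-h)^2\le C(s^4w/m_t)^\gamma.$$
Using $\mathsf P(\mathcal G_t)\le\mathsf P(\mathcal U_t)^\gamma$ and (A.2), we obtain
$$\int_{\mathcal G_t}(\widetilde h-h)^2\,d\mathsf P\le C(s^4w/n_1)^\gamma. \tag{A.4}$$

*Summation.* Outside an event of probability $C/n$, these statements hold in all rounds. By (A.3), the set left over after $T$ rounds has probability at most $e^{-s}\le1/n$. If the procedure stops earlier, that set has probability at most $3w^2/n_1$. Sum (A.4) over $t$, and use $n_1\ge n/(2T)$, $T=2ws$ and $s^6\le w$. The risk is at most
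$$CT^2s^4w\,n^{-\gamma}+Cw^2T/n\le Cw^4n^{-\gamma}.$$

*Running time.* In each round, trimming costs a fixed power of $s$. At most $w$ of the sets (2.3) can contain an eligible cell, and by (F3) their components are computed at the cost of a fixed power of $s$. The same bound covers testing whether an observation lies in $\mathcal U_t$ and finding its cell.

A least squares fit to $m$ observations costs $O(md^2)$ operations once the monomials are evaluated. In version E, write $g$ in an empirically orthonormal basis. The minimizer has coefficient norm at most $2(1+A)$, and $S$ is a convex, $\sqrt m$-Lipschitz function of the coefficients. The ellipsoid method reaches accuracy $1/n$ in $O(d^2\log n)$ steps, each of cost $O(md)$. Each observation is used in one round only, so the total is at most $Cn$ times a fixed power of $s$. ■

Both lower bounds use the same family. From here on, constants may also depend on $\eta$, $\nu$ and the design.

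Let $\psi$ be the sign of the Chebyshev polynomial of the second kind $U_J$ on $[-1,1]$, and zero elsewhere. It has $J$ sign changes and, classically, $\int t^k\psi(t)\,dt=0$ for $0\le k<J$. Put $\tau=n^{-\eta}$ and $\psi_{\mathbf u}(\mathbf x)=\psi(\mathbf u^{\rm T}\mathbf x/\tau)$. A packing of the sphere gives a set $\mathcal V$ of unit vectors, of cardinality $|\mathcal V|\asymp n^{\eta(p-1)/2}$, such that the angle $\alpha$ between any two of them has $\sin\alpha\ge\sqrt\tau$.

**LEMMA 2.** *The number $v=\|\psi_{\mathbf u}\|^2$ does not depend on $\mathbf u$, and $v\asymp n^{-\eta}$. For distinct $\mathbf u,\mathbf u'\in\mathcal V$, we have $|\langle\psi_{\mathbf u},\psi_{\mathbf u'}\rangle|\le Cn^{-3}$.*

**PROOF.** The first claim holds because $v=\mathsf P(|\mathbf u^{\rm T}\mathbf X|\le\tau)$. Let $f_2$ be the density of two coordinates of $\mathbf X$, which is smooth with compact support. The pair $(\mathbf u^{\rm T}\mathbf X,\mathbf u'^{\rm T}\mathbf X)$ has density
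$$f_2\{y,\ (z-y\cos\alpha)/\sin\alpha\}/\sin\alpha.$$
Its $J$-th derivative in $z$ is at most $C\tau^{-(J+1)/2}$. Expand it in $z$ about 0. The terms of degree below $J$ integrate to zero against $\psi(z/\tau)$. The inner product is therefore at most $C\tau^{J+2}\tau^{-(J+1)/2}\le Cn^{-3}$. ■

**PROOF OF PROPOSITION 2.** For large $n$, choose $4n$ vectors from $\mathcal V$. By Lemma 2, the Gram matrix of the corresponding $\psi_{\mathbf u}$ has norm at most $2v$. Given the covariates, the estimator lies in a fixed linear space of dimension at most $n$. Let $\Pi$ be the projection onto the square integrable part of that space. Then $\sum_{\mathbf u}\|\Pi\psi_{\mathbf u}\|^2\le2vn$. So the loss, averaged over $h=\psi_{\mathbf u}$, is at least $v/2$. ■

**PROOF OF THEOREM 2.** Let $F_t$ be the conditional law of $Y$ when $h(\mathbf X)=t$. Put $a=n^{-\gamma/2}$ in models (i) and (ii), and $a=1/2$ in model (iii). Let $\bar F=(F_a+F_{-a})/2$, and write $H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$. We first check that
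$$H^2(\bar F,F_0)\le Cn^{-1}\log n. \tag{A.6}$$

In model (iii), $\bar F=F_0$. In model (i), $H^2$ is at most the chi-squared divergence, which equals $\cosh(a^2)-1\le Ca^4$.

In model (ii), let $f$ and $\bar f$ be the densities of $F_0$ and $\bar F$, and put $t=1-|y|$. The region $t<2a$ has probability $O(a^\nu)$ under both laws. For $t\ge2a$, Taylor's theorem gives $|\bar f-f|\le Ca^2t^{\nu-3}$, while $f\ge t^{\nu-1}/C$. Hence
$$H^2\le Ca^\nu+Ca^4\int_{2a}^1t^{\nu-5}\,dt\le Ca^{\min(\nu,4)}\log(1/a).$$
Since $a^{\min(\nu,4)}=1/n$, this proves (A.6).

Take $h_{\mathbf u}=a\psi_{\mathbf u}$, $\mathbf u\in\mathcal V$, and fix a query $\phi$. Let $\mu_{\mathbf u}$ be its mean under $h_{\mathbf u}$, and $\mu_0$ its mean under $h=0$. Let $\bar\mu_{\mathbf u}$ be its mean when $Y$ has conditional law $\bar F$ on $\{\psi_{\mathbf u}\ne0\}$ and $F_0$ elsewhere. Then
$$\mu_{\mathbf u}-\bar\mu_{\mathbf u}=\langle\psi_{\mathbf u},\phi_*\rangle,\qquad\phi_*(\mathbf x)=\tfrac12\int\phi(\mathbf x,y)\,d(F_a-F_{-a})(y),$$
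and $|\phi_*|\le1/2$. Suppose that this difference exceeds $1/(2n)$ in absolute value for $N$ vectors $\mathbf u$. Summing with suitable signs and using Lemma 2,
$$\frac N{2n}\le\frac12\Big\|\sum\pm\psi_{\mathbf u}\Big\|\le\frac12\big(N+CN^2n^{-3}\big)^{1/2}.$$
Thus $N\le2n^2$ for large $n$.

Consider any other $\mathbf u$. The joint laws defining $\bar\mu_{\mathbf u}$ and $\mu_0$ are at squared Hellinger distance $\xi^2=vH^2(\bar F,F_0)$, and $\xi^2=o(1/n)$ by (A.6). By the triangle inequality in $L_2$, $|\sqrt{\bar\mu_{\mathbf u}}-\sqrt{\mu_0}|\le\xi$. The same holds with $1-\phi$ in place of $\phi$. Therefore
$$|\bar\mu_{\mathbf u}-\mu_0|\le\xi^2+2\xi\min(\bar\mu_{\mathbf u},1-\bar\mu_{\mathbf u})^{1/2}\le\xi^2+2\xi\Big\{2\mu_{\mathbf u}(1-\mu_{\mathbf u})+\frac1{2n}\Big\}^{1/2}.$$
For large $n$ this is at most half of (3.2) at $\mu=\mu_{\mathbf u}$. Adding $|\mu_{\mathbf u}-\bar\mu_{\mathbf u}|\le1/(2n)$ shows that $\mu_0$ is a valid answer under $h_{\mathbf u}$.

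Let the oracle answer $\mu_0$ whenever that is valid, and the true mean otherwise. Fix the random seed of the algorithm, and let $\widehat h_0$ be its output when every answer is $\mu_0$. The algorithm returns $\widehat h_0$ for all but $2n^2\cdot n^{\eta(p-1)/2-3}=o(|\mathcal V|)$ vectors $\mathbf u$.

By Lemma 2, $\|h_{\mathbf u}-h_{\mathbf u'}\|^2\ge a^2v$ for distinct vectors. So at most one $\mathbf u$ has $\|\widehat h_0-h_{\mathbf u}\|^2<a^2v/4$. Averaging over $\mathbf u$ and over the seed, some $\mathbf u$ has risk at least $a^2v/8\ge c_0n^{-\gamma-\eta}$. ■

**PROOF OF PROPOSITION 3.** Let $h$ be piecewise analytic. By Łojasiewicz's inequality, $|\{\mathbf x\in\mathcal C:|q|\le t\}|\le Ct^b$ for some $b>0$. Put $\delta=n^{-3/b}$. Functions analytic near $\mathcal C$ are approximated by polynomials at a geometric rate. So polynomials of degree $O(\log n)$ approximate $q$ within $\delta/2$ and each $h_j$ within $1/n$. Let $\widetilde q$ be the approximation of $q$, and take $Q=\widetilde q^{\,2}-\delta^2$ and $\mathcal E=\{|\widetilde q|\le\delta\}$. Then $\mathsf P(\mathcal E)=O(n^{-3})$. Each component of $\{Q\ne0\}$ either lies in $\mathcal E$ or contains no zero of $q$. This proves the first assertion.

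For tame functions we prove the following by induction on $p$.

*Claim.* Given a definable family of functions $f:[-1,1]^p\to[-1,1]$ and $\eta>0$, there is $k_0$ with the following property. For all small $\delta$ and every $f$ in the family, there are $O(\delta^{-\eta})$ nonzero polynomials, called *walls*, and a set $\mathcal E$ of measure $O(\delta)$. On each component of the complement of their zero sets in the cube, $f$ is within $O(\delta)$ of a polynomial outside $\mathcal E$. All these polynomials have degree at most $k_0$, and all constants are uniform over the family.

Taking $\delta=n^{-3}$ and $Q$ equal to the product of the walls then proves the proposition, since $\eta$ is arbitrary.

The case $p=0$ is trivial. For the inductive step write $\mathbf x=(\mathbf x',y)$ and fix an integer $r\ge2$. By the monotonicity and uniform finiteness theorems (van den Dries 1998, Chapters 3 and 7), there are definable break points
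$$-1=\theta_0(\mathbf x')\le\dots\le\theta_N(\mathbf x')=1,$$
with $N$ uniform over the family. Between them, $f(\mathbf x',\cdot)$ is $C^{r+1}$ and its derivatives of orders 1 to $r+1$ have constant sign. Let $\Delta(\mathbf x)$ be the distance from $y$ to the break points. As in Yomdin (1987),
$$|\partial_y^kf|\le C_k\Delta^{-k},\qquad k\le r. \tag{A.7}$$
Indeed, by monotonicity $|\partial_y^kf|$ is at least its value at $y$ on one of the intervals $[y-\Delta/2,y]$ and $[y,y+\Delta/2]$. Integrating over that interval and using the bound for $k-1$ gives (A.7).

Put $\rho=\delta^{1/r}$ and $t_l=\delta(1+\rho)^l$ for $0\le l\le L$, where $L=O\{\rho^{-1}\log(1/\delta)\}$ is the first index with $t_L\ge3$. Choose $r$ equally spaced nodes $\tau_{li}$ spanning $[t_l,t_{l+1}]$, and let $\ell_{li}$ be their Lagrange polynomials. Consider the $O(L)$ functions
$$\theta_j(\mathbf x')\qquad\text{and}\qquad c^\pm_{jli}(\mathbf x')=f\{\mathbf x',\theta_j(\mathbf x')\pm\tau_{li}\},$$
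with $f$ extended by zero. They belong to one definable family in dimension $p-1$. Apply the induction hypothesis to each, with $\delta^3$ in place of $\delta$ and a small $\eta'$ in place of $\eta$.

This gives $W=O(L\delta^{-3\eta'})$ walls in $\mathbf x'$ and, by (F3), $O(W^{p-1})$ components. On each component we have polynomials $\widetilde\theta_j$ and $\widetilde c^{\,\pm}_{jli}$ with error $O(\delta^3)$, outside a set $\mathcal E'$ of measure $O(L\delta^3)$. For each component, add as walls the nonzero polynomials among
$$y-\widetilde\theta_j,\qquad y-\widetilde\theta_j\pm t_l,\qquad(y-\widetilde\theta_j)^2-(y-\widetilde\theta_k)^2.$$
There are $O(W^p)$ walls in all, which is $O(\delta^{-\eta})$ when $r$ is large and $\eta'$ is small. Let $\mathcal E=\{\mathbf x:\mathbf x'\in\mathcal E'\text{ or }\Delta(\mathbf x)\le2\delta\}$, which has measure $O(\delta)$.

Take a component $\Omega$ of the new arrangement that is not contained in $\mathcal E$. Throughout $\Omega$, one index $j$ minimizes $|y-\widetilde\theta_j|$, and $\pm(y-\widetilde\theta_j)\in(t_l,t_{l+1})$ for one sign and one $l$. Let $\mathbf x\in\Omega\setminus\mathcal E$. Then $\Delta(\mathbf x)\ge t_l-O(\delta^3)$, and the nodes $\theta_j\pm\tau_{li}$ lie within $2\rho t_l$ of $y$. For small $\delta$, the distance to the break points is therefore at least $t_l/2$ on an interval containing $y$ and the nodes. By (A.7) and the remainder formula for interpolation,
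$$f(\mathbf x)=\sum_ic^\pm_{jli}(\mathbf x')\,\ell_{li}\big[\pm\{y-\theta_j(\mathbf x')\}\big]+O(\rho^r).$$
Within distance $\rho t_l$ of $[t_l,t_{l+1}]$, the $\ell_{li}$ are $O(1)$ and their derivatives are $O\{1/(\rho t_l)\}=O(\delta^{-2})$. Replacing $c^\pm_{jli}$ and $\theta_j$ by their approximations thus changes the sum by $O(\delta)$. The result is a polynomial of bounded degree within $O(\delta)$ of $f$ on $\Omega\setminus\mathcal E$. This proves the claim. ■
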